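# A TRANSFER PRINCIPLE FOR PRIMAL-DUAL INTERIOR-POINT STEPS: FROM LINEAR PROGRAMMING TO SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

Guerdouh, Chikouche, Touil and Yassine observed that a kernel function (KF) yields the same iteration bound for linear programming (LP) as for the more general problems to which its analysis has been adapted. We prove two forms of this statement for bounds that are derived one iteration at a time, with a common primal and dual step size.

First, for linear optimization over a symmetric cone of rank $n$, every strictly feasible Nesterov–Todd step changes the eigenvalues of the scaled iterate exactly as a step on some LP problem in $n$ variables does. This holds for every KF.

Second, suppose that the KF has a quadratic growth term and a convex nonincreasing barrier term. Then the decrease of the proximity function that an exact line search guarantees for LP in $2n+2$ variables is attained, up to a factor $\mathcal O(1+\kappa)$, on every Cartesian $P_*(\kappa)$ linear complementarity problem over a symmetric cone of rank $n$, with every direction of the commutative class.

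For semidefinite programming with the HKM direction, we obtain a large-update method with $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ iterations. We also lower the bound for the feasible long-step method with this direction from $\mathcal O(n^{3/2}\log\frac1\epsilon)$ to $\mathcal O(n\log\frac1\epsilon)$.

*Keywords:* linear programming, symmetric cones, primal-dual interior-point methods, kernel function, search directions, complexity analysis

*Classification:* 90C05, 90C22, 90C33, 90C51

## 1. INTRODUCTION

Most primal-dual interior-point methods (IPMs) are first designed for LP. They are then adapted to convex quadratic programming (CQP), linear complementarity problems (LCPs), second-order cone programming (SOCP), semidefinite programming (SDP) and general symmetric cones. Alizadeh [1] noticed early that many LP proofs can be translated to SDP almost mechanically. Nevertheless, each translation has to be checked, because the primal and dual directions no longer commute.

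IPMs based on KFs have developed in this way. Peng et al. [20] obtained the large-update bound $\mathcal O(\sqrt n\log n\log\frac n\epsilon)$ with self-regular functions, and Bai et al. [2] analysed the class of eligible KFs for LP. That analysis was carried out again for SDP [5], SOCP [3], $P_*(\kappa)$-LCPs [13], symmetric optimization [23] and Cartesian $P_*(\kappa)$-LCPs over symmetric cones [14]. The last two papers are the closest to the present one. They extend one particular proof, which needs the KF to be exponentially convex, and they use the Nesterov–Todd (NT) direction [19].

Guerdouh et al. [8] introduced the hyperbolic-logarithmic KFs

$$\psi_p(t)=\frac{t^2-1}{2}+\frac{\sinh^2(1)}{\sinh^2(1)+p\coth^{p-1}(1)}\Big(\coth^p(t)-\log t-\coth^p(1)\Big), \tag{1}$$

with $p=1$ or $p\ge2$, and analysed them for LP. From their survey of the literature, they inferred that the complexity bound of a KF does not depend on the type of problem. They left the extension of their own method for later work.

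For directions other than NT, the known bounds do depend on the type of problem. The long-step method of Kojima et al. [11] takes $\mathcal O(n\log\frac1\epsilon)$ iterations for LP. For the commutative class of directions, the bounds of Monteiro and Zhang [18] and of Schmieta and Alizadeh [22] contain, in addition, the square root of a condition number. For the widely implemented HKM direction [10, 12, 16], they give $\mathcal O(n^{3/2}\log\frac1\epsilon)$, and we know of no better published bound.

In this paper, we turn the observation of [8] into theorems that use an LP estimate without looking at its proof.

- An NT step on a linear problem over a symmetric cone has the same effect on eigenvalues as an LP step (Theorem 3.3). Analyses that proceed step by step in terms of these eigenvalues therefore transfer with unchanged constants, for every KF.
- Every direction of the commutative class satisfies a second-order estimate that contains no condition number (Theorem 4.3).
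- If the KF has a quadratic growth term and a convex nonincreasing barrier term, every estimate of the decrease per iteration for LP transfers to all these directions and to all the problem types above. The loss is a factor $\mathcal O(1+\kappa)$, and the LP estimate is needed in $2n+2$ variables (Theorems 4.5 and 4.6).

Table 1 lists two consequences.

| Method | LP | NT, earlier | HKM, earlier | Commutative class, here |
|---|---|---|---|---|
| Long-step | $n$ [11] | $n$ [18, 22] | $n^{3/2}$ [16, 18, 22] | $n$ |
| Large-update with a suitable KF | $\sqrt n\log n$ [8, 20] | $\sqrt n\log n$ [20, 23] | none known to us | $\sqrt n\log n$ |

**Tab. 1.** Orders of the iteration bounds for feasible methods on linear problems, without the logarithmic accuracy factor.

We do not claim that every true statement about LP transfers. For example, the predictor-corrector method converges quadratically for LP [24], but this fails for monotone LCPs without a strictly complementary solution [17].

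The paper is organized as follows. Section 2 describes the problems, the directions and the algorithm. Section 3 treats the NT direction. Section 4 treats the whole commutative class and derives the bounds in Table 1. Section 5 contains concluding remarks.

We use the following notation. Products, quotients and square roots of vectors in $\mathbb R^n$ are componentwise. The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $[t]_+=\max(t,0)$. For a square matrix $M$, we put $\operatorname{sym}M=(M+M^T)/2$, and $\|M\|_2$, $\|M\|_F$, $\|M\|_*$ are its spectral, Frobenius and trace norms.

## 2. PRELIMINARIES

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $n$, with product $\circ$, identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$; see [6]. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$. Each $x$ can be written as $\sum_i\lambda_i(x)c_i$, where $c_1,\dots,c_n$ is a Jordan frame and $\lambda_1(x)\ge\dots\ge\lambda_n(x)$.

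Put $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. For symmetric matrices, $X\circ S=\operatorname{sym}(XS)$ and $P(X)S=XSX$. The operator $L(x)$ is self-adjoint, and it is positive definite when $x\succ0$. If $x$ and $s$ share a Jordan frame, then $L(x)$ and $L(s)$ commute.

**Lemma 2.1.** (Faraut and Korányi [6], Gowda et al. [7], Schmieta and Alizadeh [22]) Let $x,s,z\succ0$ and $y,y'\in\mathcal J$.

(i) $P(z)$ is self-adjoint, maps $\mathcal K$ onto itself and has inverse $P(z^{-1})$. Moreover, $\det(P(z)y)=(\det z)^2\det y$.

(ii) $P(z)y$ and $y$ have the same number of positive eigenvalues. If $y\preceq y'$, then $\lambda_j(y)\le\lambda_j(y')$ for all $j$.

(iii) The eigenvalues of $P(x^{1/2})s$ do not change when $(x,s)$ is replaced by $(P(z)x,P(z^{-1})s)$. For a suitable $z$, one has $P(z)x=P(z^{-1})s$.

Write $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$ as a product of algebras. Let $\mathcal F\subset\mathcal J\times\mathcal J$ be a translate of a subspace $\mathcal L$ with $\dim\mathcal L=\dim\mathcal J$. We consider the problem

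$$\text{find }(x,s)\in\mathcal F\ \text{ with }\ x\succeq0,\quad s\succeq0,\quad\langle x,s\rangle=0 .$$

A pair in $\mathcal F$ is *strictly feasible* if $x,s\succ0$. We always assume that the problem is of (Cartesian) *class* $P_*(\kappa)$ for some $\kappa\ge0$, that is,

$$\langle\xi,\zeta\rangle\ge-4\kappa\sum_{k=1}^N\big[\langle\xi_k,\zeta_k\rangle\big]_+\qquad\text{for all }(\xi,\zeta)\in\mathcal L. \tag{2}$$

The problem is *linear* if $\mathcal L=U\times U^\perp$ for a subspace $U$ of $\mathcal J$. The linear problems include the primal-dual pairs of LP, SOCP and SDP, with $U$ the null space of the constraint map. They are of class $P_*(0)$, as are their convex quadratic versions and monotone LCPs. When $\mathcal J=\mathbb R^n$ and $N=n$, we speak of a $P_*(\kappa)$-LCP, understood in horizontal form.

For a strictly feasible pair and $\mu>0$, the *scaled vector* $v\in\mathbb R^n_{++}$ consists of the square roots of the eigenvalues of $P(x^{1/2})s/\mu$, in any order. Thus $\|v\|^2=\langle x,s\rangle/\mu$, and $v=\sqrt{xs/\mu}$ for LP.

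To define a search direction, choose $z\succ0$ such that the scaled iterates share a Jordan frame:

$$\tilde x=\frac{P(z)x}{\sqrt\mu}=\sum_i\tilde x_ic_i,\qquad \tilde s=\frac{P(z^{-1})s}{\sqrt\mu}=\sum_i\tilde s_ic_i,\qquad v_i=\sqrt{\tilde x_i\tilde s_i}.$$

Given $r\in\mathbb R^n$, the direction is the pair $(\Delta x,\Delta s)\in\mathcal L$ for which $d_x=P(z)\Delta x/\sqrt\mu$ and $d_s=P(z^{-1})\Delta s/\sqrt\mu$ satisfy

$$\tilde s\circ d_x+\tilde x\circ d_s=\sum_iv_ir_ic_i. \tag{3}$$

These directions form the *commutative class*. For $r=v^{-1}-v$, they are the Newton directions of [18, 22]. The choice $z=s^{1/2}$ gives the HKM direction, and $z=x^{-1/2}$ gives its dual. The NT direction is the case $\tilde x=\tilde s$, in which (3) becomes

$$d_x+d_s=\sum_ir_ic_i. \tag{4}$$

A step of size $\alpha\ge0$ leads to $(x_+,s_+)=(x,s)+\alpha(\Delta x,\Delta s)$. If this pair is strictly feasible, we call the step strictly feasible and denote the new scaled vector, for the same $\mu$, by $v_+$. Taking the trace in (3) gives

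$$\|v_+\|^2=\|v\|^2+\alpha v^Tr+\alpha^2\langle d_x,d_s\rangle. \tag{5}$$

The same identity holds within each factor $\mathcal J_k$.

**Lemma 2.2.** The direction exists and is unique. Define $a,b\in\mathcal J$ by $d_x=\tilde x\circ a$ and $d_s=\tilde s\circ b$. Then $a+b=\sum_i(r_i/v_i)c_i$, and

$$-\kappa\|r\|^2\le\langle d_x,d_s\rangle\le\tfrac14\|r\|^2, \tag{6}$$

$$\langle\tilde s,P(a)\tilde x\rangle+\langle\tilde s,P(b)\tilde x\rangle\le2(1+2\kappa)\|r\|^2. \tag{7}$$

*Proof.* The operator $G=L(\tilde x)L(\tilde s)$ is self-adjoint and positive definite. It preserves each $\mathcal J_k$, and $Gc_i=v_i^2c_i$. Put $q=\sum_i(r_i/v_i)c_i$, so that $\langle q,Gq\rangle=\|r\|^2$. Equation (3) says that $G(a+b)=Gq$, that is, $a+b=q$.

In each factor,

$$\langle d_{x,k},d_{s,k}\rangle=\langle a_k,Gb_k\rangle\le\tfrac14\langle q_k,Gq_k\rangle .$$

The left-hand side equals $\langle\Delta x_k,\Delta s_k\rangle/\mu$. Summation and (2) give (6). Consequently,

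$$\langle a,Ga\rangle+\langle b,Gb\rangle=\|r\|^2-2\langle d_x,d_s\rangle\le(1+2\kappa)\|r\|^2.$$

In particular, the homogeneous system has only the zero solution. Since $\dim\mathcal L=\dim\mathcal J$, existence and uniqueness follow. Finally,

$$\langle\tilde s,P(a)\tilde x\rangle=2\langle a,Ga\rangle-\langle\tilde x\circ\tilde s,a^2\rangle\le2\langle a,Ga\rangle,$$

because $\tilde x\circ\tilde s\succeq0$. The same holds for $b$, which proves (7). □

By a KF we mean any differentiable function $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=0$. Its proximity function is $\Psi(v)=\sum_i\psi(v_i)$, for vectors of any length. The generic algorithm is as follows.

**Algorithm 1:** Generic primal-dual algorithm

> **Input:** $\tau\ge1$, $0<\epsilon<1$, $0<\theta<1$, $\mu=1$, and a strictly feasible pair with $\Psi(v)\le\tau$.
>
> **while** $n\mu\ge\epsilon$ (outer iteration)
>
> - $\mu:=(1-\theta)\mu$;
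> - **while** $\Psi(v)>\tau$ (inner iteration)
>   - choose $z$ and solve (3) with $r=-\nabla\Psi(v)$;
>   - choose a step size $\alpha$ and set $(x,s):=(x_+,s_+)$.

## 3. THE NESTEROV–TODD DIRECTION

In this section, $r\in\mathbb R^n$ is arbitrary unless stated otherwise. When $\mathcal J=\mathbb R^n$, we write $\delta_x,\delta_s$ for the NT-scaled directions. A step is then described by

$$\delta_x+\delta_s=r,\qquad v_+=\sqrt{(v+\alpha\delta_x)(v+\alpha\delta_s)}. \tag{8}$$

For LP, $\delta_x^T\delta_s=0$. For a $P_*(\kappa)$-LCP,

$$\delta_x^T\delta_s\ge-4\kappa\sum_i[\delta_{x,i}\delta_{s,i}]_+ . \tag{9}$$

### 3.1. Some technical results

For matrices, the first lemma is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [4]. We give a proof that works in every Euclidean Jordan algebra.

**Lemma 3.1.** If $x,s\succ0$, then

$$\lambda_j\big(P(x^{1/2})s\big)\le\lambda_j\Big(\frac{x+s}2\Big)^2,\qquad j=1,\dots,n.$$

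*Proof.* Let $t=\lambda_j((x+s)/2)$. The spectral decomposition of $x$ shows that $x+t^2x^{-1}\succeq2te$. Hence

$$s-t^2x^{-1}\preceq x+s-2te .$$

The right-hand side has at most $j-1$ positive eigenvalues. By Lemma 2.1(ii), so do the left-hand side and its image $P(x^{1/2})s-t^2e$ under $P(x^{1/2})$. □

**Lemma 3.2.** Let $v\in\mathbb R^n_{++}$, $\mu>0$ and $\delta_x+\delta_s=r$. If $\delta_x^T\delta_s=0$, there is an LP problem for which $x=s=\sqrt\mu\,v$ is feasible and has the scaled directions $\delta_x,\delta_s$. If (9) holds, there is a $P_*(\kappa)$-LCP with this property.

*Proof.* It suffices to find a subspace $\mathcal L$ of the required type that contains $(\delta_x,\delta_s)$, and to put $\mathcal F=(x,s)+\mathcal L$. In the first case, take $U=\operatorname{span}\{\delta_x\}$.

In the second case, put $w_i=1+4\kappa$ if $\delta_{x,i}\delta_{s,i}>0$, and $w_i=1$ otherwise. Let $|y|^2=\sum_iw_iy_i^2$. Inequality (9) says that $|\delta_x-\delta_s|\le|r|$. Hence there is a linear map $C$, nonexpansive in this norm, with $Cr=\delta_x-\delta_s$. Take

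$$\mathcal L=\{(y+Cy,\ y-Cy):y\in\mathbb R^n\}.$$

This subspace has dimension $n$, and $y=r/2$ gives $(\delta_x,\delta_s)$. Each of its elements $(\xi,\zeta)$ satisfies

$$0\le|y|^2-|Cy|^2=\sum_iw_i\xi_i\zeta_i\le\xi^T\zeta+4\kappa\sum_i[\xi_i\zeta_i]_+ .\qquad\square$$

### 3.2. Reduction of a step

**Theorem 3.3.** Consider an NT step with data $v$, $r$ and $\alpha>0$ on a linear problem of rank $n$.

(i) If the step is strictly feasible, then some LP problem in $n$ variables has a strictly feasible step with the same $v$, $r$, $\alpha$ and, up to order, the same $v_+$.

(ii) If the step with data $v$, $r$, $\alpha$ is strictly feasible for every LP problem in $n$ variables, then the NT step is strictly feasible.

Both statements hold for problems of class $P_*(\kappa)$ when "LP problem" is replaced by "$P_*(\kappa)$-LCP".

*Proof.* (i) Put $m=v+\frac\alpha2r$. By (4), the arithmetic mean of $\tilde x+\alpha d_x$ and $\tilde s+\alpha d_s$ is $\sum_im_ic_i$. In particular, $m>0$.

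Let $I_k$ be the set of indices with $c_i\in\mathcal J_k$. We apply Lemma 3.1 in each factor. It allows us to index the entries of $v_+$ belonging to $\mathcal J_k$ by $I_k$ in such a way that $0<v_{+,i}\le m_i$. Define

$$\ell=\sqrt{m^2-v_+^2},\qquad \delta_x=\frac r2+\frac\ell\alpha,\qquad \delta_s=\frac r2-\frac\ell\alpha .$$

Then $v+\alpha\delta_x=m+\ell>0$ and $v+\alpha\delta_s=m-\ell>0$, and (8) holds. Summing $v_{+,i}^2$ over $I_k$ and comparing with (5) in that factor, we find

$$\sum_{i\in I_k}\delta_{x,i}\delta_{s,i}=\langle d_{x,k},d_{s,k}\rangle,\qquad k=1,\dots,N. \tag{10}$$

For a linear problem, (10) gives $\delta_x^T\delta_s=0$. In general, (10), (2) and the subadditivity of $[\cdot]_+$ give (9). Lemma 3.2 now provides the required problem.

(ii) Suppose that strict feasibility is first lost at the step size $\alpha^*\le\alpha$. Apply the construction above to a sequence of step sizes increasing to $\alpha^*$. By (10), the resulting pairs satisfy

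$$\|\delta_x\|^2+\|\delta_s\|^2=\|r\|^2-2\langle d_x,d_s\rangle .$$

They therefore have a limit point, which again satisfies (10) and $\delta_x+\delta_s=r$.

Along the sequence, $\prod_iv_{+,i}^2=\det x_+\det s_+/\mu^n$ tends to zero. Thus, for the limit point, some entry of $v+\alpha^*\delta_x$ or $v+\alpha^*\delta_s$ vanishes. For the problem supplied by Lemma 3.2, the step of size $\alpha$ is then not strictly feasible, contrary to the hypothesis. □

### 3.3. Iteration complexity

We call a method *spectral* if it treats the indices symmetrically and determines $r$, $\alpha$, the updates of $\mu$ and its termination from $v$ and $\mu$ alone. Algorithm 1 with the default step size of [2, 8] is spectral, and so are feasible full-step methods.

We call an iteration bound for LP *stepwise* if it survives the following modification: before each step, the LP problem and the current pair may be replaced by any others with the same $\mu$ and, up to order, the same $v$. The bound is understood to include the strict feasibility of all steps. Any proof that carries only information about $(v,\mu)$ from one iteration to the next, such as a neighbourhood or a potential function, gives a stepwise bound. The proofs in [2, 8] are of this kind.

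**Corollary 3.4.** A stepwise bound for a spectral method on LP problems in $n$ variables holds, unchanged, for its NT version on all linear problems of rank $n$. Likewise, a stepwise bound for $P_*(\kappa)$-LCPs in $n$ variables holds for all problems of class $P_*(\kappa)$ and rank $n$.

*Proof.* By induction on the steps, Theorem 3.3(ii) shows that each step is strictly feasible. Theorem 3.3(i) shows that the sequence $(v,\mu)$ also occurs in one of the modified runs in $\mathbb R^n$. □

One additional variable suffices to pass from LP to all monotone problems.

**Corollary 3.5.** Let $\psi$ be any KF, and take $r=-\nabla\Psi$. Suppose that for every LP problem with scaled vector $(v,1)\in\mathbb R^{n+1}$, the step of size $\alpha$ is strictly feasible and decreases $\Psi$ by at least $\omega$. Then the same is true of the NT step of size $\alpha$ on every problem of class $P_*(0)$ with scaled vector $v$.

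*Proof.* By Theorem 3.3, it suffices to consider (8) with $\eta=\delta_x^T\delta_s\ge0$. Append the entry $\sqrt\eta$ to $\delta_x$ and the entry $-\sqrt\eta$ to $\delta_s$. The extended vectors are orthogonal. Since $\psi'(1)=0$, their sum is $-\nabla\Psi(v,1)$, so they define an LP step at $(v,1)$ by Lemma 3.2. The last coordinate contributes zero to $\Psi$ before the step and a nonnegative amount afterwards. □

The default step size and the decrease estimates of [2, 8] depend only on $\Psi(v)$ and $\|\nabla\Psi(v)\|$. Neither changes when $1$ is appended. These estimates therefore hold for all monotone problems with their original constants.

## 4. THE COMMUTATIVE CLASS

The exact reduction does not extend to the HKM direction.

**Example 4.1.** Take $X=S=V=\operatorname{diag}(1,4)$, $\mu=\alpha=1$, $r=(3,-3)^T$ and $R=\operatorname{diag}(r)$. The HKM equation is $\Delta X+\operatorname{sym}(V\Delta SV^{-1})=R$. With $\beta=\sqrt{18/17}$ and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, it is satisfied by

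$$\Delta X=\tfrac12R-\tfrac{17}8\beta J,\qquad \Delta S=\tfrac12R+\beta J .$$

These matrices are orthogonal, so they are the direction of an SDP problem. The step is strictly feasible, and one entry of $v_+^2$ equals $(\frac52+\frac{17}8\beta)(\frac52-\beta)>6.8$. Every strictly feasible LP step with these data has $v_{+,i}^2\le(v_i+r_i/2)^2=6.25$.

We will show that only a constant factor is lost. Throughout this section, $\chi=1+2\kappa$.

### 4.1. Some technical results

**Lemma 4.2.** Let $V$ be a diagonal matrix with diagonal entries at least $\nu>0$. Let $K_1,K_2$ be real square matrices such that $R=K_1+K_2$ is diagonal and $\|K_1\|_2,\|K_2\|_2\le\nu/2$. Then

$$Y_1=I+\operatorname{sym}(V^{-1}K_1),\qquad Y_2=I+\operatorname{sym}(K_2V^{-1})$$

are positive definite. Let $u$ be the vector of singular values of $Y_2^{1/2}VY_1^{1/2}$, and let $m$ be the diagonal of $V+R/2$, both in decreasing order. Then

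$$\|u-m\|_1\le\frac{\|K_1\|_F^2+\|K_2\|_F^2}{2\nu}.$$

*Proof.* Write $k_j=\|K_j\|_F$. Put $F=\frac12V^{-1}K_1$ and $H=(I+F)^{-1}F$. Then

$$\|F\|_2\le\tfrac14,\qquad \|H\|_2\le\tfrac13,\qquad \|H\|_F\le\frac{2k_1}{3\nu},$$

and

$$Y_1=I+F+F^T=(I+F)(I-HH^T)(I+F)^T\succ0 .$$

Let $T=\big(I+(I-HH^T)^{1/2}\big)^{-1}$. Then $\|T\|_2\le\frac35$ and $(I-HH^T)^{1/2}=I-HH^TT$. Hence $Y_1=U_1U_1^T$, where

$$U_1=(I+F)(I-HH^TT)=I+\tfrac12V^{-1}K_1(I-E_1),\qquad E_1=H^TT .$$

Since $Y_2=I+\operatorname{sym}(V^{-1}K_2^T)$, the same construction gives $Y_2=U_2U_2^T\succ0$ with $U_2=I+\frac12V^{-1}K_2^T(I-E_2)$. For $j=1,2$, we have

$$\|E_j\|_2\le\tfrac15,\qquad \|E_j\|_F\le\frac{2k_j}{5\nu}.$$

By polar decomposition, $u$ is also the vector of singular values of

$$U_2^TVU_1=V+\tfrac12R-\tfrac12K_1E_1-\tfrac12E_2^TK_2+\tfrac14(I-E_2^T)K_2V^{-1}K_1(I-E_1).$$

Using $\|MM'\|_*\le\|M\|_F\|M'\|_F$, we bound the trace norm of the sum of the last three terms by

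$$\frac{k_1^2+k_2^2}{5\nu}+\frac{9k_1k_2}{25\nu}\le\frac{k_1^2+k_2^2}{2\nu}.$$

Since $\|R\|_2\le\nu$, the diagonal of $V+R/2$ is positive, so its singular values are the entries of $m$. Mirsky's theorem [15] states that the $\ell_1$ distance between the ordered singular values of two matrices is at most the trace norm of their difference. This completes the proof. □

**Theorem 4.3.** Consider a problem of class $P_*(\kappa)$, any $r\in\mathbb R^n$ and any direction of the commutative class. Suppose that $0<\nu\le\min_iv_i$, $\alpha\ge0$ and $\alpha\|r\|\le\nu/(3\sqrt\chi)$. Then the step is strictly feasible, and $v_+$ can be ordered so that

$$\Big\|v_+-v-\frac\alpha2r\Big\|_1\le\frac{\chi\,\alpha^2\|r\|^2}{\nu}. \tag{11}$$

*Proof.* Take $a,b$ from Lemma 2.2, and define

$$y_1=\alpha^2P(\tilde s^{1/2})P(a)\tilde x,\qquad y_2=\alpha^2P(\tilde s^{1/2})P(b)\tilde x .$$

These elements belong to $\mathcal K$. By (7),

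$$\operatorname{tr}y_1+\operatorname{tr}y_2\le2\chi\alpha^2\|r\|^2\le\nu^2/4. \tag{12}$$

We pass to matrices by means of representations, a device used for IPMs in [21]. Let $\mathcal B$ be the subalgebra generated by $e$, $a$ and $\sum_i i\,c_i$. It contains all the $c_i$, and therefore also $\tilde x,\tilde s,b,d_x,d_s,y_1,y_2$. It is Euclidean of rank $n$, so eigenvalues in $\mathcal B$ and in $\mathcal J$ agree.

The Shirshov–Cohn theorem [9] states that a Jordan algebra generated by two elements and the identity is special. By the classification of simple Euclidean Jordan algebras, each simple ideal of $\mathcal B$ thus has a faithful unital representation by real symmetric matrices. Such a representation repeats all eigenvalues the same number of times [6, Chapters IV and V].

Fix one ideal, and let $k$ be this multiplicity. Denote the images of the components of $\tilde x,\tilde s,a,b$ by $X,S,A,B$. We choose an orthonormal basis in which the images of the $c_i$ are diagonal. Then $X$, $S$ and $A+B$ are diagonal. Put

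$$V=(XS)^{1/2},\qquad K_1=\alpha S^{1/2}AX^{1/2},\qquad K_2=\alpha S^{1/2}BX^{1/2}.$$

By Lemma 2.2, $K_1+K_2$ is diagonal, with entry $\alpha r_i$ in each position where $c_i$ gives $V$ the entry $v_i$. The matrix $K_jK_j^T$ is the image of the component of $y_j$. Thus $\|K_j\|_2^2\le\lambda_1(y_j)\le\nu^2/4$ by (12), and Lemma 4.2 applies.

The images of the new scaled iterates are

$$X+\alpha\operatorname{sym}(AX)=X^{1/2}Y_1X^{1/2},\qquad S+\alpha\operatorname{sym}(SB)=S^{1/2}Y_2S^{1/2}.$$

Both are positive definite, and their product is similar to $Y_1VY_2V$. Hence the singular values in Lemma 4.2 are the entries of $v_+$ belonging to this ideal, each repeated $k$ times. Moreover, $\|K_j\|_F^2$ is $k$ times the trace of the component of $y_j$.

We divide the estimate of Lemma 4.2 by $k$ and sum over the ideals. The left-hand side of (11) is then at most $(\operatorname{tr}y_1+\operatorname{tr}y_2)/(2\nu)$, and (12) gives the result. □

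**Remark 4.4.** For monotone problems over symmetric matrices, Lemma 4.2 also covers the family of directions of Kojima, Shindoh and Hara [12]. After a congruence that takes both scaled iterates to $V=\operatorname{diag}(v)$, their equation, with our right-hand side, is

$$D_xV+VD_s=V\operatorname{diag}(r).$$

Here the symmetric parts of $D_x,D_s$ are $d_x,d_s$, and the skew-symmetric parts have a nonnegative inner product. Put

$$K_1=\alpha V^{1/2}D_x^TV^{-1/2},\qquad K_2=\alpha V^{-1/2}D_s^TV^{1/2}.$$

Then $K_1+K_2=\alpha\operatorname{diag}(r)$ and $\operatorname{tr}(K_1^TK_2)\ge\alpha^2\langle d_x,d_s\rangle\ge0$. It follows that $\|K_1\|_F^2+\|K_2\|_F^2\le\alpha^2\|r\|^2$ and $\langle d_x,d_s\rangle\le\|r\|^2/4$. The new scaled iterates are $V^{1/2}Y_1V^{1/2}$ and $V^{1/2}Y_2V^{1/2}$. Thus (5), (6) and Theorem 4.3 hold with $\kappa=0$. No other property of the direction is used below.

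### 4.2. An estimation of the step size

We now assume that the KF has the form

$$\psi(t)=\frac{t^2-1}2+\psi_b(t),\qquad \psi_b\text{ convex and nonincreasing}. \tag{13}$$

Since $\psi'(1)=0$, we have $\psi_b'\le-1$ on $(0,1]$. The logarithmic KF and the functions (1) satisfy (13). Exponential convexity and conditions on higher derivatives are not required.

For a positive vector $y$, let $D(y)$ be the decrease that an exact line search guarantees for LP at $y$:

$$D(y)=\inf_{\delta_x,\delta_s}\ \sup_{\alpha}\ \Big[\Psi(y)-\Psi\Big(\sqrt{(y+\alpha\delta_x)(y+\alpha\delta_s)}\Big)\Big].$$

The infimum is over orthogonal pairs with $\delta_x+\delta_s=-\nabla\Psi(y)$, and the supremum is over strictly feasible $\alpha\ge0$. By Lemma 3.2, every decrease that is guaranteed for all LP problems at $y$, with any step size rule, is at most $D(y)$.

**Theorem 4.5.** Let $\psi$ satisfy (13), let $v\in\mathbb R^n_{++}$, and put $u=(v,1)$. There is a step size $\bar\alpha$, depending only on $\psi$, $v$ and $\kappa$, with the following property. For every problem of class $P_*(\kappa)$ with scaled vector $v$, and every direction of the commutative class with $r=-\nabla\Psi(v)$, the step of size $\bar\alpha$ is strictly feasible and

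$$\Psi(v)-\Psi(v_+)\ge\frac{D(u,u)}{6000\,(1+2\kappa)} .$$

*Proof.* If $r=0$, both sides vanish. Otherwise, append a zero to $r$, so that $r=-\nabla\Psi(u)$. Put

$$h=\frac r{\|r\|},\qquad \nu=\min_iu_i\le1,\qquad m(\rho)=u+\rho h,\qquad \Psi_b(y)=\sum_i\psi_b(y_i).$$

Let $I=\{i:u_i\le5\nu/3\}$. For $0\le\rho\le\nu/3$, all entries of $m(\rho)$ are at least $2\nu/3$, and those indexed by $I$ are at most $2\nu$. Moreover, a smallest entry of $m(\rho)$ has its index in $I$.

On $[0,\nu/3]$, define

$$f_0(\rho)=\rho\,u^Th+\Psi_b(m(\rho))-\Psi_b(u),$$

$$f_i(\rho)=f_0(\rho)+\psi_b\Big(m_i(\rho)-\frac{\rho^2}{72\nu}\Big)-\psi_b(m_i(\rho)),\qquad i\in I .$$

After cancellation of $\psi_b(m_i(\rho))$, each $f_i$ is an affine function plus compositions of $\psi_b$ with concave functions. Hence it is convex. Let $\rho_*$ minimize $\max_{i\in I}f_i$ on $[0,\nu/3]$, and denote the minimum by $-\omega$. Since $f_i(0)=0$, we have $\omega\ge0$. We choose

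$$t=\frac1{324\chi},\qquad \bar\alpha=\frac{2t\rho_*}{\|r\|}. \tag{14}$$

*Step 1: the decrease is at least $t\omega$.* Write $m=m(\rho_*)$, and let $k\in I$ be the index of a smallest entry of $m$. Theorem 4.3 applies to $\bar\alpha$. Thus the step is strictly feasible, and

$$(v_+,1)\ge(1-t)u+t(m-\xi)$$

for some vector $\xi\ge0$ with

$$\|\xi\|_1\le\frac{4\chi t\rho_*^2}{\nu}=\frac{\rho_*^2}{81\nu}=:E .$$

The convex function $\xi\mapsto\Psi_b(m-\xi)$ attains its maximum over the simplex $\{\xi\ge0:\|\xi\|_1\le E\}$ at a vertex. Also, $\psi_b(y-E)-\psi_b(y)$ is nonnegative and nonincreasing in $y$. Therefore

$$\Psi_b(m-\xi)\le\Psi_b(m)+\psi_b(m_k-E)-\psi_b(m_k).$$

By (5) and (6), the change of the quadratic part of $\Psi$ is at most $t\rho_*u^Th+\frac12t^2\rho_*^2$. Using the monotonicity and convexity of $\Psi_b$, we obtain

$$\Psi(v_+)-\Psi(v)\le t\Big(f_0(\rho_*)+\psi_b(m_k-E)-\psi_b(m_k)+\tfrac12t\rho_*^2\Big).$$

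Now $m_k\le m_{n+1}=1$, and $\psi_b'\le-1$ on $(0,1]$. Since $\frac1{72}-\frac1{81}=\frac1{648}$, it follows that

$$\psi_b\Big(m_k-\frac{\rho_*^2}{72\nu}\Big)-\psi_b(m_k-E)\ge\frac{\rho_*^2}{648\nu}\ge\tfrac12t\rho_*^2 .$$

Hence $\Psi(v_+)-\Psi(v)\le tf_k(\rho_*)\le-t\omega$.

*Step 2: $D(u,u)\le18\omega$.* The sets $\{\rho\in[0,\nu/3]:f_i(\rho)<-\omega\}$, $i\in I$, are intervals with no common point. By Helly's theorem on the line, there are $i,j\in I$, possibly equal, such that

$$\max(f_i,f_j)\ge-\omega\quad\text{on }[0,\nu/3]. \tag{15}$$

Define a vector $\pi\ge0$, indexed by the entries of $(u,u)$, as follows. In the first copy of $u$, put $1/9$ at $i$ and $1/9$ at $j$, adding them if $i=j$. In the second copy, put $16/9$ at one entry equal to $\nu$. All other entries are zero, so $\sum_l\pi_l=2$. The vectors

$$\delta_x=\tfrac12(r,r)+\tfrac12\|r\|\sqrt\pi,\qquad \delta_s=\tfrac12(r,r)-\tfrac12\|r\|\sqrt\pi$$

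are orthogonal and sum to $-\nabla\Psi(u,u)$.

Put $\rho=\alpha\|r\|/2$, and use $m_l(\rho)$ for the entries of both copies. The two factors in (8) have the entries $m_l(\rho)\pm\rho\sqrt{\pi_l}$. Strict feasibility holds for $\rho\le\nu/3$. It forces $\frac43\rho<\nu+\rho$, that is, $\rho<3\nu$.

The change of $\Psi$ in this LP step is

$$\varphi(\rho)=2\rho\,u^Th+\sum_l\psi_b\Big(\sqrt{m_l(\rho)^2-\pi_l\rho^2}\Big)-2\Psi_b(u).$$

The geometric mean of two positive affine functions is concave. Thus $\varphi$ is convex on the strictly feasible interval, and $\varphi(0)=0$.

Let $\rho\le\nu/3$. Each term of the sum is at least $\psi_b(m_l(\rho))$. For $l\in\{i,j\}$ in the first copy, we have more precisely

$$\sqrt{m_l^2-\pi_l\rho^2}\le m_l-\frac{\rho^2}{18m_l}\le m_l-2\cdot\frac{\rho^2}{72\nu}.$$

By the monotonicity and convexity of $\psi_b$, this term exceeds $\psi_b(m_l)$ by at least $2(f_l-f_0)$. Together with (15), this gives

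$$\varphi\ge2\max(f_i,f_j)\ge-2\omega\quad\text{on }[0,\nu/3].$$

For an arbitrary strictly feasible $\rho$, convexity now gives $\varphi(\rho)\ge9\varphi(\rho/9)\ge-18\omega$.

The theorem follows from the two steps, because $18\cdot324<6000$. □

The step size (14) is found by a convex minimization in one variable and does not depend on the direction.

### 4.3. Iteration complexity

An update of $\mu$ divides $v$ by $\sqrt{1-\theta}$, whatever the type of problem. Hence any LP bound $\Psi_0\ge\tau$ on the value of $\Psi$ after an update remains valid.

**Theorem 4.6.** Let $\psi$ satisfy (13), and let $g$ be positive and nondecreasing on $[\tau,\infty)$. Suppose that for every LP problem in $2n+2$ variables, at every iterate with $\Psi\ge2\tau$, some strictly feasible step along the KF direction decreases $\Psi$ by at least $g(\Psi)$.

Run Algorithm 1 on a problem of class $P_*(\kappa)$ and rank $n$, with arbitrary directions of the commutative class. Use the step size (14), or any strictly feasible step that decreases $\Psi$ at least as much. Then the total number of inner iterations is at most

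$$\Big(1+6000(1+2\kappa)\int_\tau^{\Psi_0}\frac{dy}{g(y)}\Big)\Big\lceil\frac1\theta\log\frac n\epsilon\Big\rceil .$$

*Proof.* In an inner iteration, $\Psi(u,u)=2\Psi(v)>2\tau$. Hence $D(u,u)\ge g(\Psi(v))$, and Theorem 4.5 gives a decrease of at least $g(\Psi(v))/(6000\chi)$. Since $g$ is nondecreasing, every inner iteration except the last one of its outer iteration satisfies

$$\int_{\Psi(v_+)}^{\Psi(v)}\frac{dy}{g(y)}\ge\frac1{6000\chi}.$$

Summation gives the first factor. The second factor bounds the number of outer iterations. □

**Corollary 4.7.** Take the KF (1) with $p\ge2$, a fixed $\theta\in(0,1)$ and $1\le\tau=\mathcal O(n)$. For the problems, directions and step sizes of Theorem 4.6, Algorithm 1 needs

$$\mathcal O\Big((1+\kappa)\,p\,n^{\frac{p+2}{2(p+1)}}\log\frac n\epsilon\Big)$$

iterations. For $p=\max(2,\log n)$, this is $\mathcal O\big((1+\kappa)\sqrt n\log n\log\frac n\epsilon\big)$.

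*Proof.* For LP of any size, [8, Table 8] gives the decrease $g(y)=c\,y^{p/(2(p+1))}/p$, with an absolute constant $c>0$. Moreover, [8, Lemma 4.3] gives

$$\Psi_0=\frac{\theta n+2\tau+2\sqrt{2\tau n}}{2(1-\theta)}=\mathcal O(n).$$

Substitution in Theorem 4.6 proves the claim. □

Finally, we consider the classical long-step method for a linear problem. Fix $\gamma,\sigma\in(0,1)$, and let $\mathcal N$ be the set of strictly feasible pairs with

$$\lambda_n\big(P(x^{1/2})s\big)\ge\gamma\,\langle x,s\rangle/n .$$

The method starts in $\mathcal N$. Each iteration sets $\mu=\langle x,s\rangle/n$ and $r=\sigma v^{-1}-v$. It then takes the largest step $\alpha\le1$ along which the pair stays in $\mathcal N$, stopping if it reaches a solution.

**Theorem 4.8.** On a linear problem of rank $n$, with arbitrary directions of the commutative class, the long-step method reduces the duality gap by a factor $\epsilon$ in at most

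$$\Big\lceil\frac{2n}{\sigma(1-\sigma)(1-\gamma)\gamma^{3/2}}\log\frac1\epsilon\Big\rceil$$

iterations.

*Proof.* We have $\|v\|^2=n$ and $v_i^2\ge\gamma$. Therefore

$$\|r\|^2\le n\Big(\frac{\sigma^2}\gamma-2\sigma+1\Big)\le\frac n\gamma .$$

By (5), a step multiplies the gap by $1-\alpha+\alpha\sigma$. Let

$$0\le\alpha\le\alpha_1:=\frac{\sigma(1-\gamma)\gamma^{3/2}}{2n}.$$

Since $(1-\gamma)\sqrt\gamma\le\frac12$, we have $\alpha\|r\|\le\sqrt\gamma/3$. Theorem 4.3 thus applies with $\nu=\sqrt\gamma$ and $\chi=1$.

The entries of $v+\frac\alpha2r$ are positive, and

$$\Big(v_i+\frac\alpha2r_i\Big)^2\ge(1-\alpha)v_i^2+\alpha\sigma\ge(1-\alpha)\gamma+\alpha\sigma=:\eta^2,$$

where $0<\eta\le1$. By (11), $v_{+,i}\ge\eta-\alpha^2n\gamma^{-3/2}$. Using $v_{+,i}^2\ge\eta^2+2\eta(v_{+,i}-\eta)$, we get

$$v_{+,i}^2\ge\eta^2-2\alpha^2n\gamma^{-3/2}\ge\eta^2-\alpha\sigma(1-\gamma)=\gamma(1-\alpha+\alpha\sigma).$$

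Hence all steps up to $\alpha_1$ stay in $\mathcal N$. Each iteration therefore multiplies the gap by at most $1-(1-\sigma)\alpha_1$, which gives the bound. □

## 5. CONCLUSIONS AND REMARKS

We have proved the observation of [8] for analyses that proceed one iteration at a time. With the NT direction, stepwise LP bounds for spectral methods transfer to linear problems over all symmetric cones without any loss. For KFs of the form (13), estimates of the decrease per iteration transfer to the whole commutative class and to Cartesian $P_*(\kappa)$ problems, up to a factor $\mathcal O(1+\kappa)$. We made no attempt to optimize the constant in this factor. The underlying second-order estimate also removes the condition number from the long-step bounds of [18, 22].

The LP problem in Theorem 3.3 changes from step to step. The principle therefore does not cover arguments that use the constraint matrix across several iterations. We have also not treated unequal primal and dual step sizes, second-order correctors, the Alizadeh–Haeberly–Overton direction or nonsymmetric cones.

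Lemmas 3.1 and 4.2 make no use of the linear constraints, so infeasible IPMs are a natural next application.
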